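# Zero relative entropy is necessary and sufficient for learning to optimize under every monitoring structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Bayesian agent holds a wrong prior over an exogenous stream of outcomes, which she watches through a known, possibly noisy and history-dependent monitoring structure. At each stage she is paid according to her action and the next signal. There are finitely many outcomes, signals and actions, and each of at least two available actions is uniquely optimal for some forecast. The prior and the truth are arbitrary, except that the prior excludes no finite history that can occur. Lehrer and Smorodinsky showed that under perfect monitoring zero relative entropy suffices for learning to optimize. We show that, on almost every path, it is necessary and sufficient for learning under every monitoring structure. We also compute the worst-case loss. If the log-likelihood ratio $L_T$ diverges sublinearly, the cumulative loss has the exact upper envelope $\sqrt{2vTL_T}$, where $v$ depends only on the payoffs. If the relative entropy is negative, the upper long-run average loss is the value of a consumption problem without borrowing. The worst monitoring structure depends on the truth, the prior and the payoffs. However, one fixed structure, which misreports an arbitrarily small fraction of the outcomes, already makes zero relative entropy equivalent to learning in all decision problems.

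*Keywords:* Relative entropy; Bayesian learning; Imperfect monitoring; Merging of opinions

## 1. Introduction

Suppose that an agent has a subjective belief about an infinite stream of outcomes, such as demand conditions or the actions of other traders. She does not necessarily see these outcomes. She sees signals, such as prices, that are generated from them by a rule she understands, and her payoffs depend on these signals. At every stage she updates her belief and takes the action that she considers best. She learns to optimize if in the long run she does as well as someone who sees the same signals and knows the true distribution.

Which beliefs lead to learning, and what does a wrong belief cost? For an agent who sees the outcomes themselves, Lehrer and Smorodinsky (2000) proposed an answer in terms of a pathwise relative entropy $h\le0$, the exponential rate of the likelihood ratio between the belief and the truth. They proved that if $h$ is close to zero then the agent is eventually almost optimal. The converse is false. A belief may have negative relative entropy and yet give exactly the right forecast at all stages outside a set of density zero.

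In this paper we show that such learning depends on the way in which information happens to arrive. Once the monitoring structure is allowed to vary, zero relative entropy is necessary as well as sufficient, and the likelihood ratio determines the cost of a wrong belief. We assume finite sets of outcomes, signals and actions, no redundant action, and a belief to which Bayes' rule can always be applied. Actions affect neither outcomes nor signals. We assume no stationarity, independence or convergence.

Let $L_T$ be the logarithm of the likelihood ratio of the truth to the belief after $T$ outcomes. Theorem 1 divides almost all paths into three classes.

- If $L_T$ stays bounded, the cumulative loss is $o(\sqrt T)$ under every monitoring structure.
- If $L_T\to\infty$ and $h=0$, the worst-case upper limit of the cumulative loss divided by $\sqrt{2vTL_T}$ is exactly one. Here $v$ is a variance determined by the payoffs.
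- If $h<0$, the worst-case upper limit of the average loss is positive. It is the value of a consumption problem in which $L_t$ is cumulative income and borrowing is prohibited. When $L_T/T$ converges, this value is an explicit function of $h$.

The structure that attains these values is tailored to the truth, the belief and the payoffs. Theorem 2 shows that the qualitative conclusion needs no tailoring. There is one structure that reports the outcome correctly at all but an $\varepsilon$ fraction of the stages and under which, for every truth and belief, the agent learns in all decision problems if and only if $h=0$.

The link between entropy and loss is a budget. The log-likelihood ratio of the signals cannot outgrow that of the outcomes (Proposition 1). Conversely, any strictly positive subjective forecasts can be induced exactly, and the signals can be drawn from any other strictly positive distributions for as long as the budget lasts (Proposition 2).

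The first of the three cases belongs to the classical theory of merging under absolute continuity (Blackwell and Dubins, 1962; Kalai and Lehrer, 1994; Sandroni and Smorodinsky, 1999) and is included for completeness. Lehrer and Smorodinsky (1996) characterize merging at most stages for a given flow of information, and Ryabko and Hutter (2007) give related sufficient conditions. The closest quantitative result is that of Gossner and Tomala (2008), who bound the expected cost of learning by a function of the expected log-likelihood ratio. Gossner (2011) uses such bounds under imperfect monitoring. Our upper bounds are pathwise refinements of this approach. The main novelty is that they are attained for every truth and belief, on almost every path.

Entropy also serves as a budget in Gossner and Tomala (2006), where the monitoring is fixed, the process is designed and beliefs are correct. Relative entropy governs the approximate conversion of one pair of distributions into another when a long sample is processed as a block (Matsumoto, 2010; Buscemi et al., 2019; Wang and Wilde, 2019; for dependent sources, Sagawa et al., 2021). From that literature we take the device of sending the desired signal on an event that the belief considers unlikely, and compensating elsewhere. We apply it stage by stage, with a running account. Exact comparisons of repeated independent experiments are studied by Mu et al. (2021) and, under sequential sampling, by Li and Liu (2026).

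Section 2 contains three examples. The model and the results appear in Section 3 and the proofs in Section 4. Section 5 discusses extensions and limitations.

## 2. Motivating examples

We use the decision problem of Lehrer and Smorodinsky (2000). The signals are $H$ and $T$. The agent may bet on either one, receiving 3 if she is right and 0 otherwise, or she may take a safe payoff of 2. Against a fair coin, betting loses $1/2$ in expectation. The Kullback–Leibler divergence of a fair coin from a coin that shows $H$ with probability $1/4$ is $\frac12\log\frac43\approx0.144$.

**Example 1.** The outcomes are fair coin tosses. The agent believes that they are independent and fair, except that at stage $k!$ she assigns probability $e^{-k!}$ to $H$. Almost surely $H$ occurs at infinitely many of these stages, so $h=-1$. If she sees the outcomes, she nevertheless learns to optimize.

Suppose instead that from stage $k!$ until just before stage $(k+1)!$ she sees tosses of a second coin. This coin is fair if the outcome at stage $k!$ was $H$, and otherwise shows $H$ with probability $1/4$. When it is fair, she needs about $k!/0.144$ observations to accept the fact. Meanwhile she bets on $T$. Her average loss does not tend to zero.

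**Example 2.** The outcomes are fair coin tosses, and the agent has a uniform prior over the bias of the coin. Then $L_T=(\frac12+o(1))\log T$ and $h=0$. If she sees the outcomes, she makes only finitely many mistakes. In this problem $v=2$. Theorem 1 implies that under any monitoring structure her cumulative loss is at most $(1+o(1))\sqrt{2T\log T}$, and that under some structure it reaches $(1-o(1))\sqrt{2T\log T}$ infinitely often.

**Example 3.** At each stage a rare event occurs independently with probability $10^{-3}$. The agent believes that the probability is $10^{-70}$. Her forecasts of the outcomes are always accurate to within $0.001$, but $h\approx-0.153$. Since $0.153>0.144$, Corollary 2 provides a monitoring structure under which she bets on $T$ forever, while from some stage on every signal is a fair toss.

## 3. Model and results

We first describe what the agent observes and how her loss is measured. We then state the two theorems and the two propositions behind them.

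### 3.1. A model of imperfect monitoring

Let $\Omega$ be a finite set of at least two outcomes. The truth $\mu$ and the belief $\tilde\mu$ are probability measures on $\Omega^{\mathbb N}$. Write $\omega^t=(\omega_1,\dots,\omega_t)$. Throughout we assume that $\tilde\mu(\omega^t)>0$ whenever $\mu(\omega^t)>0$. Define

$$L_t=\log\frac{\mu(\omega^t)}{\tilde\mu(\omega^t)},\qquad h=-\limsup_{t\to\infty}\frac{L_t}{t},$$

with $L_t=-\infty$ if $\mu(\omega^t)=0$. The random variable $h$ is the *relative entropy* of Lehrer and Smorodinsky (2000). Since $e^{-L_t}$ is a nonnegative $\mu$-supermartingale, $L_t$ converges almost surely to a limit $L_\infty\in(-\infty,\infty]$. In particular $-\infty\le h\le0$.

**Definition 1.** A *monitoring structure* $\sigma$ with a finite signal set $S$ specifies, for every $t$, a distribution $\sigma_t(\cdot\mid\omega^t,s^{t-1})$ of the signal $s_t\in S$.

The agent knows $\sigma$ and observes only the signals. Together with $\sigma$, the truth and the belief induce laws $\mathbf P$ and $\tilde{\mathbf P}$ of outcomes and signals. The likelihood ratio of $\mathbf P$ to $\tilde{\mathbf P}$ at $(\omega^t,s^t)$ is $e^{L_t}$. "Almost surely" refers to $\mathbf P$. The *true* and *subjective forecasts* are

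$$p_t=\mathbf P(s_t=\cdot\mid s^{t-1}),\qquad q_t=\tilde{\mathbf P}(s_t=\cdot\mid s^{t-1}).$$

After signal histories that only the belief considers possible we put $p_t=q_t$.

### 3.2. Subjective optimization and long-run loss

A *decision problem* consists of a finite set $A$ of at least two actions and a payoff function $u:A\times S\to\mathbb R$. We assume that no action is redundant: each is the unique best reply to some forecast. The loss from action $a$ under the distribution $p$ is

$$\ell(p,a)=\max_{b\in A}E_p\,u(b,\cdot)-E_p\,u(a,\cdot).$$

At stage $t$ the agent takes a best reply $a_t$ to $q_t$, breaking ties by any rule based on past signals. Put

$$\ell_t=\ell(p_t,a_t),\qquad R_T=\sum_{t\le T}\ell_t .$$

She *learns to optimize* on a path if $R_T/T\to0$.

Let $b_t$ be a best reply to $p_t$ and let $g_t=u(b_t,s_t)-u(a_t,s_t)$. Then $\sum_{t\le T}g_t-R_T$ is a martingale with bounded increments. Hence $R_T/T$ is almost surely within $o(1)$ of the difference between the realized average payoffs of the objective and the subjective optimizer.

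### 3.3. The price of a mistake

Write $D(p\|q)=\sum_sp(s)\log(p(s)/q(s))$ and $G=\max_{a,b,s}|u(b,s)-u(a,s)|$. A *situation* is a triple $(p,q,a)$ in which $a$ is a best reply to $q$. Its *cost* is $D(p\|q)$ and its *loss* is $\ell(p,a)$.

**Definition 2.** For $c\ge0$, let $\varphi(c)$ be the supremum of the expected loss over finite lotteries of situations with expected cost at most $c$. Put $\varphi(\infty)=G$. With $x^+=\max(x,0)$, let

$$\Phi_T(\omega)=\max\Big\{\sum_{t\le T}\varphi(c_t):\ c_t\ge0,\ \ c_1+\dots+c_t\le L_t^+\text{ for all }t\le T\Big\}.$$

Thus $\Phi_T$ is the value of a consumption problem with utility $\varphi$, cumulative income $L_t^+$, perfect foresight and no borrowing. Lemma 1 below shows that

$$\varphi(c)=\inf_{\lambda>0}\frac{c+\Lambda(\lambda)}{\lambda},\qquad\text{where}\quad \Lambda(\lambda)=\max\ \log E_q\,e^{\lambda(u(b,\cdot)-u(a,\cdot))}. \tag{1}$$

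The maximum is over all $q$, all best replies $a$ to $q$, and all actions $b$. Finally, let

$$v=\max\{\operatorname{Var}_q(u(b,\cdot)-u(a,\cdot)):\ a\text{ and }b\text{ are both best replies to }q\}.$$

### 3.4. Entropy and the worst-case loss

We can now state the main theorem.

**Theorem 1.** *Fix a truth and a belief as in Section 3.1, and a decision problem as in Section 3.2.*

*(I) Under every monitoring structure, almost surely:*

*(a) if $L_\infty<\infty$, then $R_T=o(\sqrt T)$;*

*(b) if $L_\infty=\infty$ and $h=0$, then*

$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{2vTL_T}}\le1;$$

*(c) if $h<0$, then*

$$\limsup_{T\to\infty}\frac{R_T}{T}\le\limsup_{T\to\infty}\frac{\Phi_T}{T}.$$

*(II) There is a monitoring structure under which, almost surely, (b) and (c) hold with equality, whatever the tie-breaking rule.*

*(III) Almost surely,*

$$\tfrac12\varphi(-h)\le\limsup_{T\to\infty}\frac{\Phi_T}{T}\le\varphi(-h),$$

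*and the second inequality is an equality if $L_T/T$ converges.*

The structure in (II) has no access to future outcomes, although it attains a value defined with perfect foresight. Since $\varphi(c)>0$ for $c>0$, we obtain the characterization in the title.

**Corollary 1.** *Under every monitoring structure, the agent learns to optimize on almost every path with $h=0$. Under the structure in Theorem 1(II), she fails to do so on almost every path with $h<0$.*

### 3.5. Almost perfect monitoring and merging

Let $\|\cdot\|$ denote the $\ell^1$ norm. We say that the forecasts *merge* on a path if $\frac1T\sum_{t\le T}\|p_t-q_t\|\to0$. This is $\eta$-merging for every $\eta>0$, in the terminology of Lehrer and Smorodinsky (2000).

**Theorem 2.** *For every $\varepsilon>0$ there is a monitoring structure with $S=\Omega$, depending only on $\Omega$ and $\varepsilon$, with the following properties. For every outcome sequence, the set of stages with $s_t\ne\omega_t$ almost surely has upper density at most $\varepsilon$. For every truth and belief as in Section 3.1, the following are almost surely equivalent:*

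*(a) $h=0$;*

*(b) the forecasts merge;*

*(c) the agent learns to optimize in every decision problem.*

### 3.6. The likelihood ratio as a budget

The first proposition limits the evidence that any monitoring structure can produce against the belief. Here and below, $K$ denotes a finite random constant, independent of time, whose value may change from line to line.

**Proposition 1.** *Fix a monitoring structure. Let $X_t$ be a function of $s^t$, with $X_0=0$, such that $e^{X_t}$ is a $\tilde{\mathbf P}$-supermartingale with respect to the signals. Then for every $\varepsilon>0$, almost surely,*

$$X_t\le(1+\varepsilon)L_t^++K\qquad\text{for all }t.$$

This applies in particular to the log-likelihood ratio of the signals. The second proposition shows that the budget can be spent at will.

**Proposition 2.** *Let $\hat p_t$ and $\hat q_t$ be strictly positive distributions on $S$, and let $m_t\ge\log\max_s(\hat p_t(s)/\hat q_t(s))$. All three may depend on $s^{t-1}$. There is a monitoring structure $\sigma$ such that, with*

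$$W_t=\sum_{r\le t}\log\frac{\sigma_r(s_r\mid\omega^r,s^{r-1})}{\hat q_r(s_r)},$$

*(a) $q_t=\hat q_t$ after every signal history;*

*(b) $\sigma_t=\hat p_t$ whenever $\mu(\omega^t)>0$ and $W_{t-1}+m_t\le L_t$, and also whenever $\hat p_t=\hat q_t$.*

We call a stage *solvent* if $\mu(\omega^t)>0$ and $W_{t-1}+m_t\le L_t$. One consequence is that a belief whose likelihood decays at a steady exponential rate can be turned into a permanent belief in a wrong coin.

**Corollary 2.** *Let $p$ and $q$ be strictly positive distributions on $S$. There is a monitoring structure under which $q_t=q$ at all stages and, on almost every path with $\liminf L_t/t>D(p\|q)$, all but finitely many signals are drawn from $p$.*

## 4. Proofs

We prove the two propositions first and then derive the theorems. We use Ville's inequality, which says that a nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$.

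**Proof of Proposition 1.** Fix $\delta\in(0,1)$. Apply Ville's inequality to $e^{-L_t}$ from the first stage at which $L_t>n$. The probability that $L$ exceeds $n$ and later falls below $(1-\delta)n$ is at most $e^{-\delta n}$. By the Borel–Cantelli lemma, almost surely, for all large integers $n$,

$$L_t>n\quad\Longrightarrow\quad L_r\ge(1-\delta)n\ \text{ for all }r\ge t. \tag{2}$$

Let $\tau_n$ be the first stage at which $X_t\ge(1+\delta)n$. A change of measure and Ville's inequality give

$$\mathbf P(\tau_n<\infty,\ L_{\tau_n}\le n)\le e^n\,\tilde{\mathbf P}(\tau_n<\infty)\le e^{-\delta n}.$$

Together with (2), this shows that almost surely, for all large $n$, the inequality $X_t\ge(1+\delta)n$ implies $L_t\ge(1-\delta)n$. Hence $X_t\le\frac{1+\delta}{1-\delta}L_t^++K$. ■

**Proof of Proposition 2.** Suppose that $\sigma$ has been defined, and that (a) holds, before stage $t$. Fix $s^{t-1}$. Its subjective probability is $\prod_{r<t}\hat q_r(s_r)$, so

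$$\tilde{\mathbf P}(\omega^t\mid s^{t-1})=\tilde\mu(\omega^t)\,e^{W_{t-1}}.$$

If stage $t$ is solvent at $(\omega^t,s^{t-1})$, this is at most $e^{-m_t}\mu(\omega^t)$. Summing over such $\omega^t$, the subjective conditional probability $\alpha$ of solvency is at most $e^{-m_t}$. Therefore $\alpha\hat p_t\le\hat q_t$.

Let $\sigma_t=\hat p_t$ if the stage is solvent, and otherwise let

$$\sigma_t=\frac{\hat q_t-\alpha\hat p_t}{1-\alpha}. \tag{3}$$

If $\alpha=1$, then $\hat p_t=\hat q_t$, and we use $\hat q_t$ in place of (3). In all cases the subjective forecast is $\hat q_t$, and (b) holds. ■

**Proof of Corollary 2.** Apply Proposition 2 with $\hat p_t=p$, $\hat q_t=q$ and $m_t=\log\max(p/q)+2\log(t+1)$. By (3), at an insolvent stage $W$ rises by at most $-\log(1-(t+1)^{-2})$, which is summable. At a solvent stage its increment is bounded and has conditional mean $D(p\|q)$. Thus $W_t\le tD(p\|q)+o(t)$ almost surely. On the paths in question, all sufficiently late stages are therefore solvent. ■

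The proof of Theorem 1 needs two lemmas. Call a situation $(p,q,a)$ *simple* if $p$ and $q$ are rational and strictly positive and $a$ is the unique best reply to $q$.

**Lemma 1.** *(i) The function $\varphi$ is continuous, concave and nondecreasing, $\varphi(0)=0$, and $\varphi(c)=G$ for large $c$. In particular, $\varphi(c)>0$ for $c>0$.*

*(ii) Formula (1) holds.*

*(iii) $v>0$, and $\Lambda(\lambda)=(1+o(1))v\lambda^2/2$ as $\lambda\downarrow0$.*

*(iv) For $c\ge0$ and $\varepsilon>0$ there is a finite list of simple situations with average cost at most $c$ and average loss at least $\varphi(c)-\varepsilon$.*

**Proof.** For each action $a$, fix a strictly positive rational $q^a$ to which $a$ is the unique best reply.

(i) Concavity and monotonicity follow from the definition. In every situation $\ell(p,a)\le G\|p-q\|$. Pinsker's inequality therefore gives $\varphi(c)\le G\sqrt{2c}$, and hence continuity at zero. A suitable situation $(p,q^a,a)$ with $p$ a point mass has loss $G$ and finite cost.

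(ii) The variational formula $\log E_qe^{f}=\max_p(E_pf-D(p\|q))$ gives $\Lambda(\lambda)=\sup_{c\ge0}(\lambda\varphi(c)-c)$. So $(c+\Lambda(\lambda))/\lambda$ is the lowest line of slope $1/\lambda$ above $\varphi$. By (i), $\varphi$ is the infimum of these lines.

(iii) The strictly positive forecasts form a connected set, so two different actions are best replies to one of them. Their payoff difference is a nonzero function with mean zero. Hence $v>0$.

For $g=u(b,\cdot)-u(a,\cdot)$ we have, uniformly in $q$,

$$\log E_qe^{\lambda g}=\lambda E_qg+\tfrac12\lambda^2\operatorname{Var}_qg+O(\lambda^3).$$

A tie that attains $v$ gives the lower estimate for $\Lambda$. For the upper estimate, note that $E_qg\le0$ when $a$ is a best reply to $q$. Since $\Lambda\ge0$, the maximizers in (1) satisfy $E_qg\to0$ as $\lambda\to0$. Their limit points are thus ties, with variance at most $v$.

(iv) For $c=0$ use $(q^a,q^a,a)$. For $c>0$, continuity gives a lottery with expected cost below $c$ and expected loss above $\varphi(c)-\varepsilon$. In each of its situations, mix both $p$ and $q$ with $q^a$, using the same small weight. This makes $a$ the unique best reply and, by convexity of $D$, does not raise the cost. Then approximate the distributions and the lottery weights by rational ones. ■

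A *plan* consists of rationals $0<r_0<\dots<r_J$ and a simple situation for each interval $(r_{j-1},r_j]$. Let $C(r)$ be the integral of the cost over $(r_0,r]$, and let $V$ be the integral of the loss over $(r_0,r_J]$. The *run* of the plan at *scale* $k$ consists of the stages $t$ with $r_0<t/2^k\le r_J$. Stage $t$ is assigned the situation at the point $t/2^k$. The scale $k$ is *$\eta$-affordable* at $\omega$ if

$$L_t\ge2^k\big(C(t/2^k)+\eta\big)\qquad\text{at every stage of the run.}$$

**Lemma 2.** *If $\limsup\Phi_T(\omega)/T>\gamma>0$, then there are a plan with $V>\gamma r_J$ and a rational $\eta>0$ for which infinitely many scales are $\eta$-affordable at $\omega$.*

**Proof.** Take $\gamma'>\gamma$ and horizons $T\to\infty$ with feasible sequences $(c_t)$ such that $\sum_{t\le T}\varphi(c_t)>\gamma'T$. By Lemma 1(i) we may assume that the $c_t$ are uniformly bounded. Define $k$ by $2^k\le T<2^{k+1}$, and pass to a subsequence along which $T/2^k\to\rho$. Fix an integer $N>4G/(\gamma'-\gamma)$ and a rational $w$ with $Nw<\rho<(N+1)w$.

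For $j\le N$, let block $j$ consist of the stages with $(j-1)w<t/2^k\le jw$. Along a further subsequence, the average of $c_t$ over block $j$ converges to some $d_j$. By concavity and $\varphi\le G$,

$$\sum_{j<N}\varphi(d_j)\ge\gamma'N-2G>0 .$$

Let $j_0$ be the first index with $d_{j_0}>0$. For $j_0\le j<N$, Lemma 1(iv) and concavity give a list with average cost at most $(1-1/N)d_j$ and average loss at least $\varphi(d_j)-2G/N$. Place its members on equal subintervals of $(jw,(j+1)w]$. The resulting plan has $r_J=Nw$ and

$$V\ge w(\gamma'N-4G)>\gamma r_J .$$

For a stage $t$ in block $j+1$, feasibility gives $L_t^+\ge2^kw(d_1+\dots+d_j-o(1))$. On the other hand, $C(t/2^k)\le(1-1/N)w(d_1+\dots+d_j)$. So any positive rational $\eta<wd_{j_0}/N$ works for all large scales in the subsequence. ■

**Proof of Theorem 1(I).** Let $\lambda_t\ge0$ be any function of $s^{t-1}$. Since $a_t$ is a best reply to $q_t$, the process

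$$X_t=\sum_{r\le t}\big(\lambda_rg_r-\Lambda(\lambda_r)\big) \tag{4}$$

satisfies the hypothesis of Proposition 1.

*Parts (a) and (b).* Fix $\varepsilon\in(0,1/2)$ and choose $\bar\lambda>0$ such that $\Lambda(\lambda)\le(1+\varepsilon)v\lambda^2/2$ on $[0,\bar\lambda]$. Put

$$\lambda_t=\min(\ell_t/v,\bar\lambda),\qquad H_t=\lambda_t\ell_t-\tfrac12v\lambda_t^2=\max_{0\le\lambda\le\bar\lambda}\big(\lambda\ell_t-\tfrac12v\lambda^2\big).$$

Then $H_t\ge v\lambda_t^2/2$. The increments of the $\mathbf P$-martingale $\sum_{t\le T}\lambda_t(g_t-\ell_t)$ have conditional variances at most $G^2\lambda_t^2$. By the strong law for martingales, it is almost surely bounded below by $-\varepsilon\sum_{t\le T}H_t-K$. Proposition 1 now gives

$$(1-2\varepsilon)\sum_{t\le T}H_t\le(1+\varepsilon)L_T^++K. \tag{5}$$

If $L_\infty<\infty$, then $\sum\lambda_t^2<\infty$. Hence $\sum\ell_t^2<\infty$, and the Cauchy–Schwarz inequality, applied to tails of the sum, gives $R_T=o(\sqrt T)$.

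If $L_\infty=\infty$ and $h=0$, then $\lambda=\sqrt{2L_T/(vT)}$ lies in $[0,\bar\lambda]$ for large $T$. Thus $\sum_{t\le T}H_t\ge\lambda R_T-L_T$, and (5) yields

$$\limsup_T\frac{R_T}{\sqrt{2vTL_T}}=\limsup_T\frac{\lambda R_T}{2L_T}\le\frac12\Big(1+\frac{1+\varepsilon}{1-2\varepsilon}\Big).$$

Let $\varepsilon\to0$.

*Part (c).* Fix $\varepsilon>0$ and an integer $N\ge2$. By Lemma 1 and compactness, there is a finite set $F\subset(0,\infty)$ such that

$$\min\Big\{G,\ \min_{\lambda\in F}\frac{c+\Lambda(\lambda)}{\lambda}\Big\}\le\varphi(c)+\varepsilon\qquad\text{for all }c\ge0. \tag{6}$$

For each $n$, divide the first $Nn$ stages into $N$ blocks of length $n$. Consider all processes (4) in which $\lambda_t$ is constant on each block, takes values in $F\cup\{0\}$, and vanishes after stage $Nn$. Mix their exponentials with weights proportional to $n^{-2}$, and apply Proposition 1 to the logarithm of the mixture. Almost surely, all these processes satisfy

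$$X_t\le(1+\varepsilon)L_t^++2\log n+K$$

for all $t$, with a common $K$.

Given $T$, take $n=\lfloor T/N\rfloor$. Let $\gamma_j$ be the average of $g_t$ over block $j$, and put

$$d_j=\max_{\lambda\in F\cup\{0\}}(\lambda\gamma_j-\Lambda(\lambda))\ge0.$$

By (6), $\gamma_j\le\varphi(d_j)+\varepsilon$. Using the maximizing values of $\lambda$ on the first $j$ blocks and zero afterwards, we get

$$n(d_1+\dots+d_j)\le(1+\varepsilon)L_t^++2\log n+K\qquad\text{for all }t\ge jn.$$

For $j<N$ put $c_t=(d_j-\varepsilon)^+/(1+\varepsilon)$ on block $j+1$, and put $c_t=0$ elsewhere. Once $\varepsilon n\ge2\log n+K$, this sequence is feasible for $\Phi_T$. By concavity, $\varphi(d_j)\le(1+\varepsilon)\varphi(c_t)+\varphi(\varepsilon)$ on block $j+1$. Therefore

$$\sum_{t\le T}g_t\le(1+\varepsilon)\Phi_T+T(\varepsilon+\varphi(\varepsilon))+G(n+N).$$

The left side is $R_T+o(T)$. Divide by $T$ and let $T\to\infty$, then $N\to\infty$ and $\varepsilon\to0$. ■

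**Proof of Theorem 1(II).** We apply Proposition 2 to deterministic sequences $\hat p_t$ and $\hat q_t$, with $m_t=\log\max(\hat p_t/\hat q_t)$. Both distributions are uniform outside a sequence of disjoint finite intervals, called *episodes*.

Outside the episodes $W$ does not change. At a stage of an episode it rises by at most $\log(1/\min\hat q_t)$. Call the sum of these bounds over all earlier episodes the *debt* of an episode.

Let $\xi_t$ be independent draws from $\hat p_t$, independent of $\omega$, and realize the signals so that $s_t=\xi_t$ at solvent stages. By induction, $s_t=\xi_t$ from the start of an episode for as long as

$$\text{debt}+m_t+\sum_{r<t}\log\frac{\hat p_r(\xi_r)}{\hat q_r(\xi_r)}\le L_t, \tag{7}$$

where the sum runs over the stages of that episode.

The episodes are chosen in successive phases $n=1,2,\dots$, each containing finitely many. Odd phases deal with (b) and even phases with (c). Phase $n$ will have exceptional events of total probability at most $4\cdot2^{-n}$. Almost surely only finitely many of them occur.

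*Odd phases.* Let $E=\{L_\infty=\infty,\ h=0\}$ and $\varepsilon=1/(n+8)$. Let $q^*,a,b$ attain $v$, and put $g=u(b,\cdot)-u(a,\cdot)$. For $\lambda>0$ choose a strictly positive $\hat q$, within $\lambda^2$ of $q^*$, to which $a$ is the unique best reply. Put

$$Z=E_{\hat q}e^{\lambda g},\qquad \hat p=\hat q\,e^{\lambda g}/Z,\qquad c=v\lambda^2/2 .$$

As $\lambda\to0$ we have $\log Z=(1+o(1))c$ and $\lambda E_{\hat p}g=(2+o(1))c$.

Let $Y$ be any martingale that starts at zero and has increments bounded by $2G$. By Hoeffding's lemma, $\exp(\pm\theta Y_t-2\theta^2G^2t)$ are supermartingales. Ville's inequality with $\theta=\varepsilon c/(2G^2\lambda)$ gives, for $B>0$,

$$\Pr\big(\lambda|Y_t|>\varepsilon(B+ct)\text{ for some }t\big)\le2\exp\big(-\varepsilon^2Bv/(4G^2)\big). \tag{8}$$

The right side does not depend on $\lambda$. The phase has a single episode $(t_0,t_1]$, which uses the pair $(\hat p,\hat q)$. Its parameters are chosen in the following order.

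1. Choose $B$ so that the right side of (8) is at most $2^{-n}$ and $\text{debt}+1\le\varepsilon B$.
2. Choose $t_0$ after the earlier phases, so that the event that $\omega\in E$ and $L_t<B$ for some $t>t_0$ has probability at most $2^{-n}$.
3. Choose $\lambda$ so small that $m_t\le1$, $c(t_0+1)\le\varepsilon B$, $|\log Z-c|\le\varepsilon c/2$ and $|\lambda E_{\hat p}g-2c|\le\varepsilon c/2$.
4. Let $T$ be the first $t>t_0$ with $ct>(1-4\varepsilon)L_t$. It is finite on $E$. Choose $t_1$ so that $\mu(E\cap\{T>t_1\})\le2^{-n}$.

Apply (8) to two martingales, each in its own filtration: the partial sums over the episode of $g(\xi_t)-E_{\hat p}g$, and those of $g(s_t)-E_{p_t}g$. Consider a path in $E$ outside the two resulting exceptional events and those in steps 2 and 4.

For $t_0<t<T$ we have $B\le L_t$ and $ct\le(1-4\varepsilon)L_t$. The left side of (7) is then at most

$$\varepsilon B+(1+\varepsilon)ct+\varepsilon(B+ct)\le L_t .$$

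So $s_t=\xi_t$ at these stages. The agent plays $a$ throughout the episode, and hence $\ell_t\ge E_{p_t}g$. Since $B\le L_T\le2cT$,

$$\lambda R_T\ge(2-\varepsilon)c(T-1-t_0)-2\varepsilon(B+cT)\ge(2-11\varepsilon)cT .$$

Now $2c/\lambda=\sqrt{2vc}$ and $cT>(1-4\varepsilon)L_T$, so

$$R_T\ge(1-6\varepsilon)\sqrt{1-4\varepsilon}\,\sqrt{2vTL_T}.$$

Letting $n\to\infty$ gives equality in (b).

*Even phases.* Given a plan and a rational $\eta>0$, choose $\beta$ such that a run at scale $k$ adds at most $\beta2^k$ to the debt. Fix an integer $M$ with $2^Mr_0>r_J$ and $\beta/(2^M-1)\le\eta/4$. A *task* consists of the plan, the number $\eta$ and a residue class modulo $M$. There are countably many tasks. Assign one to each even phase so that every task is assigned infinitely often.

The episodes of phase $n$ are the runs of its plan at all scales $k\in[k_1,k_2]$ in its residue class. They are disjoint. At each of their stages, $(\hat p_t,\hat q_t)$ is given by the assigned situation. Let $\hat b_t$ be a best reply to $\hat p_t$. Choose $k_1$ so large that the following hold.

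1. The runs start after the earlier phases. The debt from those phases, plus the largest $m_t$ of the plan, is at most $\eta2^{k_1}/4$.
2. Outside an event of probability $2^{-n}$, in every run of the phase the sums in (7) are at most $2^k(C(t/2^k)+\eta/2)$, and

$$\sum_{t\text{ in the run}}\big(u(\hat b_t,\xi_t)-u(a_t,\xi_t)\big)\ge2^k(V-1/n). \tag{9}$$

The second requirement can be met for all $k_2$ at once. Indeed, $a_t$ is determined by the plan, and the summands are independent and bounded. The expectations of the sums are $2^kC(t/2^k)+O(1)$ and $2^kV+O(1)$. Hoeffding's inequality therefore gives failure probabilities that are summable in $k$.

Next consider the paths that have infinitely many $\eta$-affordable scales in the residue class. Choose $k_2$ so large that the set of those with no such scale in $[k_1,k_2]$ has probability at most $2^{-n}$.

Fix a path on which only finitely many exceptional events occur, and let $0<\gamma<\limsup\Phi_T/T$. Lemma 2 provides a plan and an $\eta$. Some residue class contains infinitely many affordable scales. Hence every late phase assigned to the corresponding task contains an affordable run.

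At such a run, the debt from earlier runs of the same phase is at most $\eta2^k/4$. Together with requirements 1 and 2, this gives (7) throughout the run. So (9) holds with $s_t$ in place of $\xi_t$.

The conditional mean of $u(\hat b_t,s_t)-u(a_t,s_t)$ given $s^{t-1}$ is at most $\ell_t$. The deviations from these means form a martingale with bounded increments, which is almost surely $o(T)$. At the last stage $T$ of the run we therefore have $R_T\ge2^k(V-o(1))$, while $T\le r_J2^k$. Hence $\limsup R_T/T\ge V/r_J>\gamma$. This gives equality in (c). ■

**Proof of Theorem 1(III).** Concavity gives $\Phi_T\le T\varphi(L_T^+/T)$, which proves the upper bound and settles the case $h=0$.

Let $0<c<-h$. By (2), there are infinitely many $t$ such that $L_r\ge ct$ for all $r\ge t$. Consuming $c$ at each of the stages $t+1,\dots,2t$ shows that $\Phi_{2t}\ge t\varphi(c)$. If $L_T/T$ converges, it is feasible to consume $c$ at every sufficiently late stage, so $\liminf\Phi_T/T\ge\varphi(c)$. In both cases let $c\uparrow-h$. ■

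**Proof of Theorem 2.** Call two of the outcomes 0 and 1, and fix an integer $\kappa\ge8\log|\Omega|$. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. The greedy construction of Gilbert (1952) therefore assigns to the words of $\Omega^{2^k}$ binary codewords of length $N_k=\kappa2^k$ whose mutual distances are at least $N_k/4$.

Fix an integer $m\ge2/\varepsilon$, and let $\theta=\min(\varepsilon/2,1/16)$. Every stage has an intended signal. At the $N_k$ multiples of $m$ in $(mN_k,2mN_k]$, the intended signals spell the codeword of $\omega^{2^k}$, for $k=0,1,\dots$. At all other stages the intended signal is $\omega_t$. Independently at each stage, with probability $\theta$ the intended signal is replaced by a uniform draw from $\Omega$. The upper density of errors is at most $1/m+\theta\le\varepsilon$.

Since $\ell_t\le G\|p_t-q_t\|$, (b) implies (c).

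Suppose that (b) fails. Then there are a signal $s$ and rationals $x<x'$ such that $q_t(s)<x<x'<p_t(s)$ on a set of stages of positive upper density. Consider the problem in which the agent may pay $x$ for a ticket that is worth 1 if the next signal is $s$. At those stages she declines, and loses at least $x'-x$. So she fails to learn in one of countably many problems. Thus (c) implies (b) and, by Theorem 1(I), (a) almost surely implies (b).

It remains to show that (b) almost surely fails when $h<0$. For a rational $\delta\in(0,1/128]$, let $B_k$ be the set of words $\omega^{2^k}$ with $L_{2^k}\ge\delta2^k$. Then $\tilde\mu(B_k)\le e^{-\delta2^k}$.

Decode the $k$th transmission to a nearest codeword. The result is correct if fewer than $N_k/8$ signals were replaced. By Hoeffding's inequality, it is wrong with probability at most $e^{-N_k/128}$, whatever the outcomes. Let $F_k$ be the event that the decoded word lies in $B_k$. It is determined by the first $t_k=2mN_k$ signals, and $\tilde{\mathbf P}(F_k)\le2e^{-\delta2^k}$.

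Let $L'_t=\log(\mathbf P(s^t)/\tilde{\mathbf P}(s^t))$. Then

$$\mathbf P\big(F_k,\ L'_{t_k}\le\delta2^{k-1}\big)\le2e^{-\delta2^{k-1}}.$$

On almost every path with $h<0$, (2) shows that for some rational $\delta$ we have $\omega^{2^k}\in B_k$ infinitely often. By the Borel–Cantelli lemma, decoding is eventually correct, and $L'_{t_k}>\delta2^{k-1}$ infinitely often. Hence $\limsup L'_T/T>0$.

All entries of $p_t$ and $q_t$ are at least $\theta/|\Omega|$. So $L'_T-\sum_{t\le T}D(p_t\|q_t)$ is a martingale with bounded increments, and $D(p_t\|q_t)\le(|\Omega|/\theta)\|p_t-q_t\|^2$. Merging would therefore force $L'_T/T\to0$. ■

## 5. Final remarks

### 5.1. Payoffs that depend on the history

Lehrer and Smorodinsky allow the stage payoff to depend on all past observations. Let $u_t(a,s^t)$ be such a payoff function, bounded in absolute value by $M$. Then $|g_t|\le2M$ and $E_{q_t}g_t\le0$, so $E_{q_t}e^{\lambda g_t}\le\cosh(2M\lambda)$. The proof of Theorem 1(I) applies unchanged with

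$$\Lambda(\lambda)=\log\cosh(2M\lambda),\qquad v=4M^2,\qquad G=2M.$$

These are the quantities of the problem in which the agent guesses a binary signal for stakes $\pm M$. By Theorem 1(II), that problem is a worst one for every truth and belief. For it, $\varphi(c)=2Mx$ when $c\le\log2$, where $x\in[0,1]$ solves

$$\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x)=c .$$

### 5.2. When the limit does not exist

The factor $1/2$ in Theorem 1(III) cannot be improved. In Example 1, replace $e^{-k!}$ by $e^{-d\,k!}$, so that $h=-d$. For $k!\le T<(k+1)!$ write $k!=(1-\alpha)T$. The income before stage $k!$ is $o(T)$, and the total income is at most $(1-\alpha)dT+o(T)$. In the guessing problem $\varphi(c)\le\sqrt{2vc}$, with asymptotic equality as $c\to0$. Hence

$$\limsup_T\frac{\Phi_T}{T}\le\max_{0\le\alpha\le1}\sqrt{2v\,\alpha(1-\alpha)d}=\tfrac12\sqrt{2vd},$$

and the right side is $(\frac12+o(1))\varphi(d)$ as $d\to0$. So $h$ alone decides whether the worst-case average loss is zero, and determines it within a factor of two. The exact value also depends on when the evidence arrives.

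### 5.3. Permanent losses

Theorem 1 concerns upper limits, but a steady budget supports a steady loss. Take a list from Lemma 1(iv) and repeat it cyclically in the proof of Corollary 2. On almost every path with $\liminf L_t/t>c$, all late stages are solvent. Comparing the agent's action with a best reply to $\hat p_t$, as in the even phases above, gives $\liminf R_T/T\ge\varphi(c)-\varepsilon$.

### 5.4. The role of the assumptions

Payoffs must depend on what the agent observes. If they depend on hidden outcomes and the signals are uninformative, even a belief that gives the truth probability $1/2$ may lead to a permanent loss.

The dependence of signals on past outcomes matters as well. If each outcome in Example 1 is merely passed through an independent noisy channel, the two forecasts still agree at all stages other than $k!$, although $h=-1$. Thus Theorem 2 cannot hold with memoryless noise.

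## References

Blackwell, D., Dubins, L., 1962. Merging of opinions with increasing information. Annals of Mathematical Statistics 33, 882–886.

Buscemi, F., Sutter, D., Tomamichel, M., 2019. An information-theoretic treatment of quantum dichotomies. Quantum 3, 209.

Gilbert, E.N., 1952. A comparison of signalling alphabets. Bell System Technical Journal 31, 504–522.

Gossner, O., 2011. Simple bounds on the value of a reputation. Econometrica 79, 1627–1641.

Gossner, O., Tomala, T., 2006. Empirical distributions of beliefs under imperfect observation. Mathematics of Operations Research 31, 13–30.

Gossner, O., Tomala, T., 2008. Entropy bounds on Bayesian learning. Journal of Mathematical Economics 44, 24–32.

Kalai, E., Lehrer, E., 1994. Weak and strong merging of opinions. Journal of Mathematical Economics 23, 73–86.

Lehrer, E., Smorodinsky, R., 1996. Compatible measures and merging. Mathematics of Operations Research 21, 697–706.

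Lehrer, E., Smorodinsky, R., 2000. Relative entropy in sequential decision problems. Journal of Mathematical Economics 33, 425–439.

Li, Z., Liu, T., 2026. Ranking experiments under sequential sampling. arXiv:2608.19897.

Matsumoto, K., 2010. Reverse test and characterization of quantum relative entropy. arXiv:1010.1030.

Mu, X., Pomatto, L., Strack, P., Tamuz, O., 2021. From Blackwell dominance in large samples to Rényi divergences and back again. Econometrica 89, 475–506.

Ryabko, D., Hutter, M., 2007. On sequence prediction for arbitrary measures. Proceedings of the IEEE International Symposium on Information Theory. arXiv:cs/0606077.

Sagawa, T., Faist, P., Kato, K., Matsumoto, K., Nagaoka, H., Brandão, F.G.S.L., 2021. Asymptotic reversibility of thermal operations for interacting quantum spin systems via generalized quantum Stein's lemma. Journal of Physics A 54, 495303.

Sandroni, A., Smorodinsky, R., 1999. The speed of rational learning. International Journal of Game Theory 28, 199–210.

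Wang, X., Wilde, M.M., 2019. Resource theory of asymmetric distinguishability. Physical Review Research 1, 033170.
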